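# Counting the regimes of weak Markov-switching AR(1) models with prescribed autocovariances

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine which autocovariance functions can be produced by a first-order autoregression with Markovian changes in regime and uncorrelated errors, and how many regimes this takes. For mean-square stable models with nonzero volatilities, they are exactly the ARMA autocovariances with a strictly positive spectral density. If the inverse autoregressive roots of such an ARMA$(p,q)$ target have modulus at most $1-\varepsilon$, then $O(p/\varepsilon+q)$ regimes suffice. We prove that this is optimal in the worst case, up to absolute constants, for every $p\ge3$. For AR$(2)$ targets the worst case is of order $\varepsilon^{-1/2}$. The classical lower bound, given by the ARMA orders, does not depend on $\varepsilon$. We also give an explicit lower bound that uses only the lags $0$ to $3$ and can be arbitrarily large.

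**Keywords:** Markov-switching models, weak white noise, ARMA representation, number of regimes, method of moments, positive realization.

## 1. Introduction

Since Hamilton (1989), Markov-switching autoregressions have been a standard description of time series whose dynamics change at unobserved dates. Their use requires a choice of the number $K$ of regimes. When inference rests on autocovariances, one therefore needs to know which autocovariances can be reached with $K$ regimes.

We study this question for the weak AutoRegressive Hidden Markov Chain model of order one (ARHMC$(1)$ for short) of Boubacar Maïnassara, Bra and Rabehasaina (2025). Its errors are uncorrelated but may be dependent. These authors show that the autocovariances do not depend on the law of the errors, and they estimate the parameters by matching autocovariances. They compare fits with two, three and four regimes, and leave the validation of the model open. Their method was extended to higher orders in Boubacar Maïnassara et al. (2026).

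One direction of the question is well understood. Zhang and Stine (2001) and Francq and Zakoïan (2001) showed that Markov-switching models have ARMA autocovariances, with orders bounded in terms of $K$. Cavicchioli (2014) sharpened such bounds for switching vector ARMA models. For the model considered here the orders are at most $(K,K-1)$. Minimal ARMA orders $(p,q)$ thus give $K\ge\max(p,q+1)$, and Zhang and Stine proposed to bound the number of regimes in this way.

The converse direction has been studied for other models. Mullis and Steiglitz (1972) and Brockett (1977) considered the generation of a prescribed covariance by a function of a finite Markov chain. In positive realization theory it is known that sign constraints can force a dimension far above the algebraic degree (Benvenuti and Farina, 2004). One cause is the restriction on the complex eigenvalues of nonnegative matrices found by Dmitriev and Dynkin (1946). We know of no earlier description of the range of the ARHMC$(1)$ autocovariances, and of no sharp count of the regimes.

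This work has two main contributions. Let $1-\varepsilon$ bound the moduli of the inverse autoregressive roots of the target.

The first is a converse to the ARMA representation. Every ARMA$(p,q)$ autocovariance function with a positive spectral density is reproduced exactly with $O(p/\varepsilon+q)$ regimes (Theorem 1). The model can be chosen to satisfy the standing assumptions of Boubacar Maïnassara et al. (2025).

The second is a matching lower bound. For $p\ge3$, the AR$(p)$ process whose inverse roots all equal $1-\varepsilon$ needs at least a constant times $p/\varepsilon$ regimes (Theorem 2). These roots are real and positive, so the Dmitriev–Dynkin restriction says nothing here. The obstruction is geometric: the vector of forecasts of an ARHMC$(1)$ process lies on one of $K$ lines, while for this target it has to turn slowly and steadily. The same idea gives an explicit bound from four autocovariances (Theorem 3). For AR$(2)$ targets the worst-case order is $\varepsilon^{-1/2}$ (Theorem 4).

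Section 2 fixes the model and the notation. Section 3 describes the attainable autocovariances, and Section 4 contains the lower bounds. A numerical illustration is given in Section 5, and Section 6 concludes. The proofs of the theorems are gathered in Section 7.

## 2. Model and assumptions

Let $(\Delta_t)_{t\in\mathbb Z}$ be a Markov chain on $\{1,\dots,K\}$ with transition matrix $P=(p_{ij})$ and stationary distribution $\pi$. The weak ARHMC$(1)$ model is
$$X_t=a(\Delta_t)X_{t-1}+f(\Delta_t)\eta_t,\qquad t\in\mathbb Z. \tag{2.1}$$
We write $\theta=(a,P,f)$ and $A=\operatorname{diag}(a(1),\dots,a(K))$. The spectral radius is denoted by $\varrho$, the transpose by a prime and the vector of ones by $\mathbf 1$. We assume throughout:

$(\mathbf{A_1})$ The chain is stationary and irreducible. The process $(\eta_t)$ is stationary, centered, uncorrelated, of unit variance and independent of the chain.

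$(\mathbf{A_2})$ $\varrho(PA^2)<1$.

The lower bounds need nothing more. The models that we construct also satisfy:

$(\mathbf{A_3})$ All $p_{ij}$ and $f(i)$ are positive, and $\varrho(PA^8)<1$.

For any stochastic matrix $P$, the entries of $(P|A|^\beta)^k\mathbf 1$ are $\beta$-th absolute moments of a product of $k$ coefficients. Hence $\varrho(P|A|^\beta)^{1/\beta}$ is nondecreasing in $\beta$. In particular $(\mathbf{A_2})$ gives $\varrho(PA)\le\varrho(P|A|)<1$. Likewise, $(\mathbf{A_3})$ with Gaussian i.i.d. errors implies the six standing assumptions of Boubacar Maïnassara et al. (2025).

Iterating (2.1) gives a series that converges in $L^2$, and $(X_t)$ denotes its sum. Define the *pulse*
$$\psi_t=f(\Delta_0)a(\Delta_1)\cdots a(\Delta_t)\quad(t\ge0),\qquad \psi_t=0\quad(t<0).$$
Let $\nu=(\pi(i)f^2(i))_i$. Assumption $(\mathbf{A_1})$ and the Markov property give, for $k\ge0$,
$$c_k:=\mathbb E(X_0X_k)=\mathbb E\sum_t\psi_t\psi_{t+k}=\nu'(I-PA^2)^{-1}(PA)^k\mathbf 1. \tag{2.2}$$
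This is Theorem 1 of Boubacar Maïnassara et al. (2025). Omitting the factor $2\pi$, we call
$$s_\theta(z)=\sum_{k\in\mathbb Z}c_{|k|}z^k=\mathbb E\Big|\sum_t\psi_tz^t\Big|^2,\qquad |z|=1, \tag{2.3}$$
the spectral density.

Given a function $s$, let $\mathcal K(s)$ be the least number of regimes of a model with $s_\theta=s$. Let $\mathcal K^+(s)\ge\mathcal K(s)$ be the least number when $(\mathbf{A_3})$ is also required. Either number is infinite if no such model exists. Neither changes when $s$ is multiplied by a positive constant.

For $p\ge1$, $q\ge0$ and $0<\varepsilon<1$, let $\mathcal R(p,q,\varepsilon)$ be the set of functions
$$s(z)=\frac{|\vartheta(z)|^2}{|\phi(z)|^2},\qquad \phi(z)=\prod_{j=1}^p(1-\lambda_jz),\qquad |\lambda_j|\le1-\varepsilon,$$
where $\phi$ and $\vartheta$ are real polynomials, $\deg\vartheta\le q$, and $\vartheta$ has no zero on the unit circle.

**Remark 1.** We recall the known ARMA bound. Let $\chi(z)=\det(I-zPA)$, which has no zero in the closed unit disc. By (2.2), $\sum_{k\ge0}c_kz^k=n(z)/\chi(z)$ for a polynomial $n$ with $\deg n<K$ and $n(0)=c_0$. Hence $|\chi|^2s_\theta=2\operatorname{Re}(n\bar\chi)-c_0|\chi|^2$ is a trigonometric polynomial of degree less than $K$. If $s_\theta=|\phi|^{-2}$, every nonzero $\lambda_j$ is therefore an eigenvalue of $PA$, with at least the same multiplicity. An MA$(q)$ target with $c_q\neq0$ needs $K\ge q+1$.

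**Remark 2.** The same representation shows that every $c_k$ is a polynomial in $c_0,\dots,c_{K-1}$ and the $K$ nonconstant coefficients of $\chi$. The Jacobian of $\theta\mapsto(c_1,\dots,c_N)$ thus has rank at most $2K$. Theorems 2–4 of Boubacar Maïnassara et al. (2025) assume rank $K^2+K$, which cannot hold when $K\ge2$. We do not use those theorems.

## 3. Attainable autocovariance functions

The following theorem identifies the range of formula (2.2).

**Theorem 1.**

1. *Under $(\mathbf{A_1})$ and $(\mathbf{A_2})$, if no $f(i)$ vanishes, then $s_\theta\in\mathcal R(K,K-1,\varepsilon)$ for some $\varepsilon\in(0,1)$.*
2. *Conversely, every $s\in\mathcal R(p,q,\varepsilon)$ satisfies*
$$\mathcal K^+(s)\le2200\,\Big(\frac p\varepsilon+q\Big).$$

Section 7.1 contains the proof. The constant has not been optimized.

**Remark 3.** When $K$ is left free, the autocovariance function cannot distinguish the ARHMC$(1)$ class from the causal invertible ARMA class. A check of the model through autocovariances can separate the two only if it restricts the parameters, for instance by bounding $K$.

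## 4. Lower bounds on the number of regimes

### 4.1. Optimality of Theorem 1

Consider the spectral density of an autoregression with a root of multiplicity $p$,
$$s_{p,\varepsilon}(z)=|1-(1-\varepsilon)z|^{-2p}.$$

**Theorem 2.** *There are absolute constants $C_1,\varepsilon_0>0$ such that, for all $p\ge3$ and $0<\varepsilon<1$,*
$$\mathcal K(s_{p,\varepsilon})\ge C_1\,\frac p\varepsilon.$$
*If $\varepsilon\le\varepsilon_0$, then $K\ge C_1p/\varepsilon$ holds for every model satisfying $(\mathbf{A_1})$, $(\mathbf{A_2})$ and $s_{p,\varepsilon}\le s_\theta\le2s_{p,\varepsilon}$.*

Section 7.2 contains the proof. Together, Theorems 1 and 2 give ARHMC$(1)$ models with AR$(3)$ autocovariances for which the bound from the ARMA orders is too small by an arbitrarily large factor.

### 4.2. A bound from four autocovariances

Let $\nabla X_t=X_t-X_{t-1}$ and $v_j=\mathbb E(\nabla^jX_t)^2$, so that
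$$v_0=c_0,\quad v_1=2c_0-2c_1,\quad v_2=6c_0-8c_1+2c_2,\quad v_3=20c_0-30c_1+12c_2-2c_3.$$

**Theorem 3.** *Assume $(\mathbf{A_1})$, $(\mathbf{A_2})$ and $c_0>0$. The number $K_a\le K$ of distinct values of $a$ satisfies*
$$K_a\ge\frac{c_0-c_2-\sqrt{v_1v_2}}{2\sqrt{v_1v_2}+\sqrt{v_0v_3}}. \tag{4.1}$$

Section 7.3 contains the proof. If $(X_t)$ is ergodic, the sample autocovariances give a strongly consistent estimator of the right-hand side. No model has to be fitted.

### 4.3. The case of order two

**Theorem 4.** *There is an absolute constant $C_2$ such that, for $0<\varepsilon<1$,*
$$\varepsilon^{-1/2}\le\max_{s\in\mathcal R(2,0,\varepsilon)}\mathcal K(s)\le\max_{s\in\mathcal R(2,0,\varepsilon)}\mathcal K^+(s)\le C_2\,\varepsilon^{-1/2}.$$

Section 7.4 contains the proof. The first inequality is a direct application of the Dmitriev–Dynkin theorem. The last one shows that the condition $p\ge3$ in Theorem 2 cannot be weakened.

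Combining Theorems 1, 2 and 4 with Remark 1 gives the following worst-case counts. They hold for both $\mathcal K$ and $\mathcal K^+$, and $\asymp$ hides absolute constants.

| Class of targets | Bound from the ARMA orders | Regimes needed in the worst case |
|---|---|---|
| $\mathcal R(1,0,\varepsilon)$ | $1$ | $1$ |
| $\mathcal R(2,0,\varepsilon)$ | $2$ | $\asymp\varepsilon^{-1/2}$ |
| $\mathcal R(p,q,\varepsilon)$, $p\ge3$ | $\max(p,q+1)$ | $\asymp p/\varepsilon+q$ |

## 5. Numerical illustration

Take $s=s_{4,\varepsilon}$ and put $\kappa=\varepsilon/(2-\varepsilon)$. The substitution (7.3) below shows that, up to a common factor,
$$v_j=(2\kappa)^{2j}\int_{\mathbb R}\frac{x^{2j}(1+\kappa^2x^2)^{3-j}}{(1+x^2)^4}\,dx,\qquad 0\le j\le3.$$
The moments of order $0,2,4,6$ of $(1+x^2)^{-4}$ are proportional to $5,1,1,5$. After rescaling,
$$v_0=5+3\kappa^2+3\kappa^4+5\kappa^6,\qquad v_1=4\kappa^2(1+2\kappa^2+5\kappa^4),$$
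$$v_2=16\kappa^4(1+5\kappa^2),\qquad v_3=320\kappa^6,\qquad c_0-c_2=2v_1-\tfrac12v_2=8\kappa^2(1+\kappa^2).$$
The right-hand side of (4.1) is therefore equivalent to $2/(7\varepsilon)$ as $\varepsilon\to0$. By Theorem 1, four autocovariances give the correct order of $\mathcal K(s_{4,\varepsilon})$. Rounding (4.1) up gives these values.

| Inverse root $1-\varepsilon$ | 0.95 | 0.99 | 0.999 |
|---|---|---|---|
| Bound from the ARMA orders | 4 | 4 | 4 |
| Bound (4.1) | 6 | 29 | 286 |

## 6. Conclusion

Weak ARHMC$(1)$ models reproduce every ARMA autocovariance function with a positive spectral density. For $p\ge3$ the worst-case number of regimes is of order $p/\varepsilon+q$. A large number of regimes may thus be required by a persistent linear process that has no regimes at all.

These results concern second moments, and the lower bounds use the variance as well as the nonzero lags. They do not apply to a criterion that omits lag $0$, as that of Boubacar Maïnassara et al. (2025) does. They also concern switching autoregressions of order one. For order $r\ge2$ the forecasts lie in $K$ subspaces of dimension at most $r$, our argument does not apply, and we do not know the sharp count.

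## 7. Proofs

We write $\|g\|_1$ for the sum of the absolute values of the coefficients of a power series, and $\|V\|_2=(\mathbb E|V|^2)^{1/2}$ for a random vector. The letter $C$ denotes absolute constants that may change from line to line.

We use the Fejér–Riesz theorem in the following form: a nonnegative even trigonometric polynomial of degree at most $m$ equals $|g(z)|^2$ for a real polynomial $g$ of degree at most $m$.

### 7.1. Proof of Theorem 1

For the first part, Remark 1 and the Fejér–Riesz theorem leave only the positivity of $s_\theta$ to be shown. Put $R_t=\sum_{k\ge0}a(\Delta_{t+1})\cdots a(\Delta_{t+k})z^k$. By (2.3), $s_\theta(z)=\mathbb E f^2(\Delta_0)|R_0|^2$. If this vanishes, then $R_0=0$ almost surely, and $R_1=0$ almost surely by stationarity. This contradicts $R_0=1+za(\Delta_1)R_1$.

The second part needs four lemmas. A *scheme of size $N$* is a triple $(Q,A,\nu)$, where $Q$ is any $N\times N$ stochastic matrix, $A=\operatorname{diag}(a_1,\dots,a_N)$ satisfies $\varrho(QA^8)<1$, and $\nu\ge0$. Its autocovariances are defined by
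$$c_k=m'(QA)^k\mathbf 1,\qquad m'=\nu'(I-QA^2)^{-1}. \tag{7.1}$$
As in (2.3), its spectral density is $\sum_i\nu_i\,\mathbb E_i|\sum_{t\ge0}a_{i_1}\cdots a_{i_t}z^t|^2$, where $(i_t)$ is the $Q$-chain started at $i$.

**Lemma 1.** *If a scheme of size $N$ has all $\nu_i>0$, its spectral density $s$ satisfies $\mathcal K^+(s)\le2N$.*

*Proof.* Take the states $(i,\sigma)$ with $\sigma=\pm1$. For small $\delta>0$ put
$$P\big((i,\sigma),(j,\tau)\big)=(1-\delta)Q_{ij}\mathbb 1_{\{\tau=1\}}+\frac\delta{2N},\qquad \tilde a(j,\tau)=\frac{\tau a_j}{1-\delta}.$$
On vectors that do not depend on the sign, $P\tilde A$ acts as $QA$. For $\beta=2,8$, the matrix $P\tilde A^\beta$ acts on them as
$$M_\beta=(1-\delta)^{-\beta}\big((1-\delta)Q+\delta N^{-1}\mathbf 1\mathbf 1'\big)A^\beta,$$
which tends to $QA^\beta$ as $\delta\to0$.

The spectral radius of a nonnegative matrix $M$ is $\lim|M^k\mathbf 1|^{1/k}$. Hence $\varrho(P\tilde A^8)=\varrho(M_8)<1$ for small $\delta$. The vector $\tilde\nu'=m'(I-M_2)$ tends to $\nu'$, so it is positive for small $\delta$. Choose $f>0$ with $\pi(i,\sigma)f^2(i,\sigma)=\tilde\nu_i/2$. Then $(\mathbf{A_3})$ holds, and (2.2) equals $\tilde\nu'(I-M_2)^{-1}(QA)^k\mathbf 1=m'(QA)^k\mathbf 1$. ∎

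**Lemma 2.** *Let $\phi$ be as in the definition of $\mathcal R(p,q,\varepsilon)$. There is a real polynomial $h$ such that $\phi$ divides $1-h$, $h(0)=0$, $\deg h\le12p/\varepsilon$ and $\|h\|_1\le1/30$.*

*Proof.* Let $n=\lceil3/\varepsilon\rceil\le4/\varepsilon$, so that $|\lambda_j|^n\le1/16$. The real polynomial $\Phi(y)=\prod_j(1-\lambda_j^ny)$ has $\|\Phi\|_1\le(17/16)^p$. The Taylor coefficients $t_k$ of $1/\Phi$ satisfy $\sum_k|t_k|8^k\le2^p$. Put $H=1-\Phi\sum_{k<2p}t_ky^k$. Then $H(0)=0$, $\deg H<3p$ and
$$\|H\|_1\le\|\Phi\|_1\sum_{k\ge2p}|t_k|\le(17/16)^p\,2^p\,8^{-2p}\le1/30.$$
Since $\phi(z)$ divides $\Phi(z^n)$, the polynomial $h(z)=H(z^n)$ has the required properties. ∎

A *signal* consists of a finite Markov chain $(\xi_t)_{t\ge0}$, killed almost surely from every state, and a real output function $w$. Its pulse is $w(\xi_t)$ before the killing and $0$ afterwards, and its spectral density is defined as in (2.3). Its *size* is the number of possible initial states plus the number of possible transitions.

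The next lemma splits the target into a finite part and a tail, a familiar device in positive realization theory.

**Lemma 3.** *Every $s\in\mathcal R(p,q,\varepsilon)$ is the spectral density of a signal of size at most $10M$, where $M=q+1+\lfloor12p/\varepsilon\rfloor$.*

*Proof.* Take $h=\sum_jh_jz^j$ from Lemma 2 and put $g=\vartheta(1-h)/\phi$. Then $\deg g<M$ and
$$s=|g|^2\,|1-h|^{-2}=:|g|^2\sum_{k\in\mathbb Z}\gamma_kz^k.$$
We have $\gamma_0\ge1$ and $\sum_k|\gamma_k|\le(30/29)^2$, so $\sum_{k\ne0}|\gamma_k|<0.08$.

Let $\Gamma=\sum_{k>M}\gamma_kz^k$. The Yule–Walker equations $\gamma_k=\sum_jh_j\gamma_{k-j}$, $k\ge1$, show that
$$u(z):=z^{-M}(1-h)\Gamma=\sum_{j=1}^Mu_jz^j$$
is a polynomial. Moreover $\tau:=\|u\|_1/(1-\|h\|_1)\le\frac{31}{29}\cdot0.04<0.05$.

Suppose $u\ne0$. We define a random delay $T$ and a random sign $\Xi$.

- Start with $T=j$ and $\Xi=\operatorname{sgn}u_j$, with probability $|u_j|/\|u\|_1$.
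- Then repeatedly, with probability $|h_j|$, add $j$ to $T$ and multiply $\Xi$ by $\operatorname{sgn}h_j$. With the remaining probability $1-\|h\|_1$, stop.

Summing a geometric series gives $\mathbb E(\Xi z^{M+T})=\Gamma/\tau$. Hence the random polynomial $g_1=\sqrt\tau\,g\,(1+\Xi z^{M+T})$ satisfies
$$\mathbb E|g_1|^2=|g|^2(2\tau+2\operatorname{Re}\Gamma).$$
If $u=0$, this holds with $g_1=0$.

The remainder $s-\mathbb E|g_1|^2=|g|^2\big(\sum_{|k|\le M}\gamma_kz^k-2\tau\big)$ is nonnegative. It equals $|g_2|^2$ for a real polynomial $g_2$ of degree less than $2M$. Our signal emits the coefficients of $\sqrt2\,g_1$ or of $\sqrt2\,g_2$, with probability $1/2$ each, so its spectral density is $s$.

It remains to count. There are two initial states. A deterministic path with $2M-1$ transitions emits $g_2$. For $g_1$, a path with $M-1$ transitions emits the first copy of $g$. The delay uses states $(j,\sigma)$, $1\le j\le M$, with output $0$, which count down $j$ and store the sign. It needs at most $M$ transitions to enter, $2M-2$ to count down, $2M$ to restart and $2$ to leave. Two paths with $M-1$ transitions each emit the signed second copy of $g$. The total is less than $10M$. ∎

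**Lemma 4.** *Let $s$ be the spectral density of a signal of size $E$, and let $\nu_0>0$. Then $s+\nu_0$ is the spectral density of a scheme of size at most $4E+1$ in which all entries of $m$ are positive.*

*Proof.* At each time before the killing, add $\pm\zeta$ to the output, with independent fair signs that are included in the state. This multiplies the size by at most $4$. It adds the constant $\zeta^2\ell$ to the spectral density, where $\ell<\infty$ is the mean lifetime. For small $\zeta>0$ the new output $w$ never vanishes and $\zeta^2\ell<\nu_0$. Delete the unreachable states.

The scheme has three kinds of states:

- the initial states $x$, with $a=1$ and $\nu=\mathbb P(\xi_0=x)w(x)^2$;
- the possible transitions $(x,y)$, with $a=w(y)/w(x)$ and $\nu=0$;
- an absorbing state $\dagger$, with $a=0$ and $\nu=\nu_0-\zeta^2\ell$.

From $x$ or $(x',x)$, the chain $Q$ moves to $(x,y)$ with the probability of the transition $x\to y$, and to $\dagger$ with the killing probability.

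Products of coefficients telescope. They are therefore bounded, and they vanish after the killing, so $\varrho(QA^8)<1$. The initial states contribute $s+\zeta^2\ell$ to the spectral density, and $\dagger$ contributes $\nu_0-\zeta^2\ell$. Finally, $m'=\sum_t\nu'(QA^2)^t$ is positive. Indeed, every state either has $\nu>0$ or is reached from an initial state through nonzero coefficients. ∎

*End of the proof.* Let $s\in\mathcal R(p,q,\varepsilon)$ have Fourier coefficients $c_k$. As $r\uparrow1$, the function $s_r=\sum_kr^{-|k|}c_kz^k$ tends uniformly to $s$. Fix $r<1$ and $\nu_0>0$ such that $s_r>\nu_0$ and $|\lambda_j|/r\le1-\varepsilon/2$ for all $j$.

The series $\sum_{k\ge0}c_kz^k$ is a polynomial of degree at most $\max(p,q)$ divided by $\phi$. By the Fejér–Riesz theorem,
$$s_r-\nu_0\in\mathcal R(p,\max(p,q),\varepsilon/2).$$
Lemmas 3 and 4 give a scheme $(Q,A,\nu)$ for $s_r$ with $m>0$. Its size is at most $40M+1$, where $M\le26p/\varepsilon+q$.

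Replace $A$ by $rA$, and $\nu$ by the positive vector $r^2\nu+(1-r^2)m$. This leaves $m$ unchanged, because $m'(I-r^2QA^2)=r^2\nu'+(1-r^2)m'$. By (7.1), the new autocovariances are $r^kr^{-k}c_k=c_k$. Lemma 1 gives $\mathcal K^+(s)\le80M+2\le2200(p/\varepsilon+q)$. ∎

### 7.2. Proof of Theorem 2

A curve whose velocity changes slowly cannot close up quickly, an idea that also underlies the period bound of Yorke (1969). The next lemma applies it to directions. It gains a factor of the dimension because no single line can carry much of the second moment.

**Lemma 5.** *Let $V_0,\dots,V_n$ be random vectors in a fixed union of $K$ lines through the origin of $\mathbb R^d$, with $\mathbb E V_0V_0'\preceq I_d$. Put $W_u=V_{u+1}-V_u$. Suppose that $\|W_u\|_2\le w_1$ and $\|W_u-W_0\|_2\le w_2$ for $0\le u<n$. Then every skew-symmetric matrix $S$ of operator norm at most $1$ satisfies*
$$\mathbb E\langle SV_0,V_1\rangle\le w_1\sqrt{K/n}+2nw_1^2+w_2\sqrt d. \tag{7.2}$$

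*Proof.* Let $e_1,\dots,e_K$ be unit vectors spanning the lines, and let $L_t$ be the least index of a line containing $V_t$. Put $r_1=0$. Given $r_i$, let $t_i$ be the last $t\le n-1$ with $L_t=L_{r_i}$, and put $r_{i+1}=t_i+1$. This partitions $\{0,\dots,n-1\}$ into a random number $N\le n$ of intervals $[r_i,t_i]$. The labels $L_{r_i}$ are distinct.

Let $D=\langle SV_0,V_1\rangle=\langle SV_0,W_0\rangle$. Since $V_{r_i}$ and $V_{t_i}$ are collinear,
$$\sum_{r_i\le u<t_i}\langle SV_{r_i},W_u\rangle=0.$$
These sums have $n-N$ terms altogether. The term of index $u$ differs from $D$ by at most $|W_u|\sum_{v<u}|W_v|+|V_0||W_u-W_0|$. Therefore
$$\mathbb E\big[(n-N)|D|\big]\le\tfrac12n^2w_1^2+nw_2\sqrt d.$$

The distance from $V_0$ to the line $L_{r_i}$ is at most $|V_{r_i}-V_0|$. Summing Pythagoras' identity over the $N$ distinct labels gives
$$N|V_0|^2\le\sum_{j=1}^K\langle V_0,e_j\rangle^2+\sum_{t<n}|V_t-V_0|^2.$$
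Hence $\mathbb E[N|V_0|^2]\le K+n^3w_1^2$. By the Cauchy–Schwarz inequality,
$$\mathbb E\big[N|D|\big]\le\sqrt n\;\mathbb E\big[\sqrt N\,|V_0|\,|W_0|\big]\le w_1\sqrt{nK}+n^2w_1^2.$$
Adding the two bounds and dividing by $n$ gives (7.2). ∎

We now prove the second assertion of the theorem. The spectral density does not depend on the law of the errors, so we take them to be i.i.d. Gaussian. Put
$$\lambda=1-\varepsilon,\qquad\kappa=\frac{1-\lambda}{1+\lambda}\in[\varepsilon/2,\varepsilon],\qquad\sigma^2=\frac{\pi\varepsilon^{2p}}\kappa,\qquad d=2\lfloor p/3\rfloor.$$
Then $2p/5\le d\le2p/3$. Rescale $f$ so that $\sigma^2s_{p,\varepsilon}\le s_\theta\le2\sigma^2s_{p,\varepsilon}$.

**⋄ Step 1: a change of variable.** For $z=e^{i\omega}$ put $x=\kappa^{-1}\tan(\omega/2)$. Then
$$i\kappa x=\frac{z-1}{z+1},\qquad|1-\lambda z|^2=\varepsilon^2\cos^2(\omega/2)(1+x^2),\qquad d\omega=2\kappa\cos^2(\omega/2)\,dx. \tag{7.3}$$
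Let $\mu$ be the image on the $x$-axis of the measure $(2\pi)^{-1}\cos^{2p-2}(\omega/2)\,s_\theta\,d\omega$. It is even, and its density lies between $(1+x^2)^{-p}$ and $2(1+x^2)^{-p}$. We shall also use
$$|z-1|\le2\kappa|x|,\qquad|\sin\omega-2\kappa x|\le\kappa^2x^2. \tag{7.4}$$

**⋄ Step 2: orthogonal polynomials.** Let $R_0,\dots,R_{p-1}$ be the orthonormal polynomials of $\mu$, with positive leading coefficients. The polynomial $R_j$ has the parity of $j$, and
$$xR_j=\alpha_{j+1}R_{j+1}+\alpha_jR_{j-1}\qquad(j\le p-2,\ R_{-1}=0).$$
Here $\alpha_j^2=H_j/H_{j-1}$, where $H_j$ is the least value of $\int R^2d\mu$ over monic polynomials $R$ of degree $j$.

For the weight $(1+x^2)^{-p}$, the orthogonal polynomials are the classical Romanovski polynomials $(1+x^2)^p(d/dx)^j(1+x^2)^{j-p}$. Their leading coefficients are $(-1)^j(2p-j-1)!/(2p-2j-1)!$. Integrating by parts $j$ times gives the corresponding minima and their ratios:
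$$H_j^0=\frac{j!\,(2p-2j-1)!}{(2p-j-1)!}\int_{\mathbb R}(1+x^2)^{j-p}dx,\qquad\frac{H_j^0}{H_{j-1}^0}=\frac{j(2p-j)}{4(p-j)^2-1}.$$
For $1\le j\le5p/6$ the ratio lies in $[j/(2p),12]$. Since $H_j^0\le H_j\le2H_j^0$, we obtain
$$\frac j{4p}\le\alpha_j^2\le25\qquad(1\le j\le5p/6). \tag{7.5}$$

We draw three consequences for $j<d$. First, $\|xR_j\|_{L^2(\mu)}\le10$ by the recurrence.

Second, $\|R_j\|_1\le C^p$. Indeed, the recurrence bounds the $\|\cdot\|_1$-norm of the monic polynomial by $6^j$, while $H_j\ge2^{-p}j!/(4p)^j\ge(8e)^{-p}$.

Third,
$$\int\min(1,t^2x^2)\,x^2R_j^2\,d\mu\le Ct\qquad(0<t\le1). \tag{7.6}$$
If $p\ge4$, then $d+1\le5p/6$, so $\|x^2R_j\|_{L^2(\mu)}\le100$ and (7.6) follows. If $p=3$, then $j\le1$ and $x^2R_j^2\,d\mu\le C(1+x^2)^{-1}dx$. In this case (7.6) follows from $\int\min(1,t^2x^2)(1+x^2)^{-1}dx\le4t$.

**⋄ Step 3: a slowly turning vector.** For $j<d$ define
$$b_j(z)=i^j\Big(\frac{1+z}2\Big)^{p-1}R_j(x)=\sum_{k=0}^{p-1}b_{jk}z^k.$$
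By (7.3) and the parity of $R_j$, this is a real polynomial, and $\|b_j\|_1\le\kappa^{-j}\|R_j\|_1\le C^p\kappa^{1-d}$. Let $U_t\in\mathbb R^d$ have the coordinates $U_t^j=\sum_kb_{jk}X_{t+k}$. Then
$$\mathbb E\,U_0^jU_u^l=i^{\,l-j}\int R_jR_l\,z^u\,d\mu. \tag{7.7}$$
In particular $\mathbb EU_0U_0'=I_d$.

Let $n\ge1$ satisfy $t:=n\kappa\le1$. For $0\le u<n$ we have $|z^u-1|\le2\min(1,t|x|)$. Hence (7.4), (7.6) and (7.7) give
$$\|U_{u+1}-U_u\|_2\le20\kappa\sqrt d,\qquad\|(U_{u+1}-U_u)-(U_1-U_0)\|_2\le C\kappa\sqrt{dt}. \tag{7.8}$$

Let $S$ be the skew-symmetric orthogonal matrix with $\langle Sy,\tilde y\rangle=\sum_{l<d/2}(y_{2l+1}\tilde y_{2l}-y_{2l}\tilde y_{2l+1})$. By (7.7), parity and (7.4),
$$\mathbb E\langle SU_0,U_1\rangle=2\sum_{l<d/2}\int R_{2l}R_{2l+1}\sin\omega\,d\mu\ge\sum_{l<d/2}\big(4\kappa\alpha_{2l+1}-200\kappa^2\big).$$
By (7.5), $\alpha_j\ge j/(2p)$, so that $\sum_l\alpha_{2l+1}\ge d^2/(8p)\ge d/20$. Thus
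$$\mathbb E\langle SU_0,U_1\rangle\ge d\kappa/5-100d\kappa^2. \tag{7.9}$$

**⋄ Step 4: its forecast lies on $K$ lines.** Let $\mathcal F_u$ be generated by the chain and the errors up to time $u$, and put $V_u=\mathbb E(U_u\mid\mathcal F_u)$. For $k\ge0$,
$$\mathbb E(X_{u+k}\mid\mathcal F_u)=X_u\big((PA)^k\mathbf 1\big)_{\Delta_u}.$$
Hence $V_u$ equals $X_u$ times a vector depending only on $\Delta_u$. It lies in a fixed union of $K$ lines, and $\mathbb EV_0V_0'\preceq I_d$.

Consider the AR$(p)$ process with spectral density $\sigma^2s_{p,\varepsilon}$. Its best linear predictor at a horizon $k<p$ has root mean square error at most $\sigma\sum_{l<k}\binom{l+p-1}l\le4^p\sigma$. The same predictor, applied to $(X_t)$, has at most twice the mean square error, because $s_\theta\le2\sigma^2s_{p,\varepsilon}$. The conditional expectation does at least as well. Since $\sigma\le C^p\kappa^{p-1/2}$ and $p-d\ge p/3$,
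$$\|U_u-V_u\|_2\le\sqrt d\,C^p\kappa^{p-d+1/2}\le\sqrt{d\kappa}\,(C^3\kappa)^{p/3}\le C^3\sqrt d\,\kappa^{3/2}. \tag{7.10}$$
The last inequality uses $p\ge3$ and holds once $C^3\kappa\le1$.

**⋄ Step 5: conclusion.** By (7.8), (7.10) and $\kappa\le t$, Lemma 5 applies with $w_1=C\kappa\sqrt d$ and $w_2=C\kappa\sqrt{dt}$. By (7.9) and (7.10),
$$\mathbb E\langle SV_0,V_1\rangle\ge d\kappa/5-Cd\kappa^{3/2}.$$
Dividing (7.2) by $d\kappa$, we find an absolute constant $C_*$ such that
$$\frac15\le C_*\sqrt{\frac K{nd}}+C_*\sqrt t.$$
Fix $t_0\in(0,1]$ with $C_*\sqrt{t_0}\le1/10$. Choose $\varepsilon_0\le t_0$ small enough for (7.10). For $\varepsilon\le\varepsilon_0$, take $n=\lfloor t_0/\kappa\rfloor\ge t_0/(2\varepsilon)$. Then
$$K\ge\frac{nd}{100C_*^2}\ge\frac{t_0}{500C_*^2}\cdot\frac p\varepsilon.$$
For $\varepsilon>\varepsilon_0$, Remark 1 gives $\mathcal K(s_{p,\varepsilon})\ge p\ge\varepsilon_0p/\varepsilon$. ∎

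### 7.3. Proof of Theorem 3

We argue along a path of the pulse, which is almost surely square summable. Put $V_t=(\psi_t,\nabla\psi_t)$. Then $V_t=0$ for $t<0$, $V_0=\psi_0(1,1)$, and $V_t=\psi_{t-1}\,(a(\Delta_t),a(\Delta_t)-1)$ for $t\ge1$. So all the $V_t$ lie on $K_a+1$ lines through the origin.

Let $W_t=V_{t+1}-V_t=(\nabla\psi_{t+1},\nabla^2\psi_{t+1})$ and $D_t=\det(W_t,V_t)$. Direct expansion gives
$$D_t=\psi_t^2-\psi_{t-1}\psi_{t+1},\qquad D_{t+1}-D_t=\nabla\psi_{t+1}\nabla^2\psi_{t+1}-\psi_t\nabla^3\psi_{t+2}.$$
By (2.2), $\mathbb E\sum_t(\nabla^j\psi_t)^2=v_j$. Therefore
$$\mathbb E\sum_tD_t=c_0-c_2,\qquad\mathbb E\sum_t|D_{t+1}-D_t|\le\sqrt{v_1v_2}+\sqrt{v_0v_3}. \tag{7.11}$$

Partition $\mathbb Z$ into blocks $B=\{b,\dots,b+K_a\}$, and put
$$G_B=\Big(\sum_{u\in B}(\nabla\psi_{u+1})^2\Big)^{1/2}\Big(\sum_{u\in B}(\nabla^2\psi_{u+1})^2\Big)^{1/2}.$$
Two of the $K_a+2$ vectors $V_b,\dots,V_{b+K_a+1}$ are collinear, say $V_r$ and $V_t$ with $r<t$. Then $\sum_{r\le u<t}\det(W_u,V_r)=0$, and so
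$$\sum_{r\le u<t}D_u=\sum_{r\le v<u<t}\det(W_u,W_v)\le\sum_{r\le u<t}|\nabla\psi_{u+1}|\sum_{r\le u<t}|\nabla^2\psi_{u+1}|\le(t-r)G_B.$$
Hence $D_u\le G_B$ for some $u\in B$. Comparing the other $K_a$ terms of the block with this one gives
$$\sum_{u\in B}D_u\le(K_a+1)G_B+K_a\sum_{u\in B}|D_{u+1}-D_u|.$$
Sum over the blocks and take expectations. The Cauchy–Schwarz inequality gives $\mathbb E\sum_BG_B\le\sqrt{v_1v_2}$, so (7.11) yields
$$c_0-c_2\le(2K_a+1)\sqrt{v_1v_2}+K_a\sqrt{v_0v_3}.$$
All the $v_j$ are positive, because $s_\theta$ is continuous and not identically zero. Rearranging gives (4.1). ∎

### 7.4. Proof of Theorem 4

**Lower bound.** We use the following theorem of Dmitriev and Dynkin (1946), in the form given by Kellogg and Stephens (1978). Every eigenvalue $\lambda$ of a nonnegative matrix $M$ of order $N\ge3$ satisfies
$$\operatorname{Re}\lambda+|\operatorname{Im}\lambda|\tan(\pi/N)\le\varrho(M).$$

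Choose $\omega\in(0,\pi/2)$ with $\cos\omega=1-\varepsilon$, and take the inverse roots $e^{\pm i\omega}\cos\omega$. By Remark 1 they are eigenvalues of $PA$, so $K\ge2$.

Let $B_+$ and $B_-$ be the entrywise positive and negative parts of $PA$. The nonnegative matrix $\begin{pmatrix}B_+&B_-\\B_-&B_+\end{pmatrix}$ is similar to the direct sum of $PA$ and $P|A|$. Its spectral radius is less than $1$, so
$$\cos^2\omega+\cos\omega\sin\omega\tan\frac\pi{2K}\le1.$$
This gives $K\ge\pi/(2\omega)$. Since $\varepsilon=1-\cos\omega\ge4\omega^2/\pi^2$, we obtain $K\ge\varepsilon^{-1/2}$.

**Upper bound.** Write $\phi(z)=1-\phi_1z-\phi_2z^2$. If $\phi_2=0$, one regime suffices. Otherwise put $F(a)=\phi_1+\phi_2/a$.

**Lemma 6.** *Let $\mathcal A$ be a finite set of nonzero reals containing both signs, and let $A=\operatorname{diag}(\mathcal A)$. Let $Q$ be a stochastic matrix on $\mathcal A$ with $\sum_bQ(a,b)\,b=F(a)$ for all $a$, and $\varrho(QA^8)<1$. Then $\mathcal K^+(|\phi|^{-2})\le2|\mathcal A|$.*

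*Proof.* Choose $\nu>0$ with $\nu'A^{-1}\mathbf 1=0$, and define $c_k$ by (7.1). The hypothesis reads $QA\mathbf 1=\phi_1\mathbf 1+\phi_2A^{-1}\mathbf 1$. Multiplying by $m'(QA)^{k-1}$ gives $c_k=\phi_1c_{k-1}+\phi_2c_{k-2}$ for $k\ge2$. From $m'=\nu'+m'QA^2$ we get $m'A^{-1}\mathbf 1=c_1$, whence $c_1=\phi_1c_0+\phi_2c_1$. These are the Yule–Walker equations, so the spectral density is a positive multiple of $|\phi|^{-2}$. Lemma 1 concludes. ∎

To *round* a point to a grid means to replace it at random by one of its two neighbours in the grid, preserving the mean. This is the usual device in Markov chain approximations. Changing $A$ into $-A$ changes the signs of both inverse roots, so three cases remain.

**⋄ Case 1: $\lambda_2<0<\lambda_1$.** Both roots are fixed by $F$. Take $\mathcal A=\{\lambda_1,\lambda_2\}$ and $Q=I$.

**⋄ Case 2: $0<\lambda_2\le\lambda_1$.** Put $b_0=0$ and $b_j=\varepsilon(25/24)^{j-1}$ for $1\le j\le J$, where $J$ is the first index with $b_J>1$. Let $a_j=\lambda_1(1+b_j)$. For $a\ge\lambda_1$,
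$$F(a)\ge\lambda_1,\qquad a-F(a)=\frac{(a-\lambda_1)(a-\lambda_2)}a\ge\frac{(a-\lambda_1)^2}a.$$
Since $a_J>2\lambda_1$, we also have $F(-R)\in[a_0,a_J]$ for large $R$. Let $\mathcal A=\{a_0,\dots,a_J,-R\}$, and let $Q$ round $F(a)$ to the grid $(a_j)$.

In this order $Q$ is triangular, and $Q(-R,-R)=0$. We have $a_0<a_1<1$. For $j\ge2$,
$$\frac{a_j-F(a_j)}{a_j-a_{j-1}}\ge\frac{25b_j}{1+b_j}\ge8b_j,\qquad\text{so}\qquad Q(a_j,a_j)\,a_j^8\le e^{-8b_j}a_j^8\le\lambda_1^8<1.$$
Lemma 6 applies, with $|\mathcal A|\le C\log(2/\varepsilon)$.

**⋄ Case 3: $\lambda_{1,2}=\rho e^{\pm i\omega}$ with $0<\omega\le\pi/2$.** Put $F_1(a)=2\cos\omega-1/a$, so that $F(\rho a)=\rho F_1(a)$. For each odd $n\ge9$ we construct $\mathcal A$, containing both signs, and $Q$ with means $F_1(a)$, such that
$$|\mathcal A|\le14n,\qquad\varrho(QA^8)\le1+Cn^{-2}. \tag{7.12}$$
Lemma 6 then applies to $\rho\mathcal A$ as soon as $Cn^{-2}\le\varepsilon$, which proves the theorem.

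Let $\varsigma=\sin\omega$. In the coordinate $a=\cos\omega+\varsigma\cot\varphi$, with $\varphi\in\mathbb R/\pi\mathbb Z$, the map $F_1$ is the rotation $\varphi\mapsto\varphi+\omega$. Choose $B$ between $\max(\varsigma,1/n)$ and twice that number. On the interval $\mathcal I=[\cos\omega-B,\cos\omega+B]$ take the grid
$$\cos\omega+jB/n,\qquad j\text{ odd},\quad|j|\le n,$$
of mesh $\delta=2B/n$. By excluding countably many values of $B$, we ensure that no orbit of a grid point meets $0$.

The interval $\mathcal I$ is an arc of length $\pi-2\arctan(\varsigma/B)\ge\pi/2\ge\omega$, so no orbit jumps over it. Let $\mathcal A$ consist of the grid and of the points visited outside $\mathcal I$ by the orbits of grid points before their first return. Let $Q$ send $a$ to $F_1(a)$ if $F_1(a)\notin\mathcal I$, and round $F_1(a)$ to the grid otherwise.

We first count the states. On $\mathcal I$ we have $|da/d\varphi|\le2B^2/\varsigma$. The grid points that leave $\mathcal I$ in one step lie in an arc of length $\omega\le\pi\varsigma/2$. Their number is at most $1+\pi B^2/\delta\le3nB$. The complement of $\mathcal I$ is an arc of length at most $2\omega/B$, so each of them visits at most $1+2/B\le4/B$ outside points. Thus $|\mathcal A|\le n+1+12n\le14n$.

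Next put $G(a)=|a-e^{i\omega}|^2$. Direct computation gives
$$G(F_1(a))=G(a)/a^2,\qquad a-F_1(a)=a\,G(F_1(a)). \tag{7.13}$$
So $a-F_1(a)$ has the sign of $a$. Since $F_1(a)$ lies in the convex hull of $\mathcal A$, the smallest element of $\mathcal A$ is negative and the largest is positive.

Let $a\in\mathcal A$ with $\bar a=F_1(a)\in\mathcal I$, and let $\xi$ be the centered rounding error. We claim that
$$|\xi|\le4G(\bar a)^{1/2},\qquad\mathbb E\xi^2\le16n^{-2}G(\bar a). \tag{7.14}$$
If $\varsigma\ge1/n$, this follows from $|\xi|\le\delta\le4\varsigma/n$ and $G\ge\varsigma^2$.

If $\varsigma<1/n$, then $\delta\le4n^{-2}$ and $1/a=2\cos\omega-\bar a\ge\cos\omega-B\ge1/2$. Every point of $\mathcal A$ is at distance at least $\delta/2$ from $\cos\omega$. So (7.13) gives $G(\bar a)\ge\delta^2/16$, which proves the first bound. The segment from $a$ to $\bar a$ contains a grid point, either $a$ itself or an endpoint of $\mathcal I$. Hence $\mathbb E\xi^2\le\delta|a-\bar a|\le2\delta G(\bar a)$, which proves the second.

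The second derivative of $G^4$ is at most $56G^3$. By (7.14) and Taylor's formula,
$$\mathbb E\,G(\bar a+\xi)^4\le(1+Cn^{-2})\,G(\bar a)^4.$$
This also holds when $\bar a\notin\mathcal I$, with $\xi=0$. Let $\Lambda(a)=G(a)^4/a^8$, which is positive. By (7.13), the last inequality reads $QA^8\Lambda\le(1+Cn^{-2})\Lambda$. This proves (7.12). ∎
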